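# A Second-Moment Proof of the Prediction Risk Bound under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the prediction risk bound of Zhou (2025, Theorem 4.1) for a semi-parametric treatment effect model with peer effects. The residual is affine in the parameters, so the sampling error of the squared loss is governed by one random vector and one random operator. Redrawing the data of one individual at a time bounds the variance of both. This replaces the central limit theorem, Rademacher complexities and concentration inequality of the original argument, and gives the rate with one logarithm to spare. The proof also accounts for a correlation between the error and the peers' outcomes that the original omits. Two of the original conditions are very restrictive as printed, and we show what the same argument gives without them.

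**Keywords:** peer effects, RKHS, prediction risk, Efron–Stein inequality.
**JEL classification:** C14, C21, C31.

## 1 Introduction

When people respond to their friends, a shock to one person travels through the network. Take three people on a line. A shock to the first moves the second, reaches the third, and also returns to the first. Outcomes are therefore dependent, and each person's error is correlated with the outcomes of that person's peers. A risk bound has to deal with both facts.

Zhou (2025) studies such a model, with a direct treatment effect that lies in a reproducing kernel Hilbert space (RKHS). The main theorem there bounds the projected prediction risk of a penalized instrumental variable estimator by $O_p(n^{-r/(r+1)}\log^2 n)$. Its proof runs through five lemmas. They use a central limit theorem, an imported local Rademacher bound, symmetrization, and a concentration inequality for unbounded empirical processes.

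We prove the theorem by expanding a square and computing two variances. The outcomes are dependent, but they are linear in independent individual inputs, so the effect of redrawing one input is explicit. The Efron–Stein inequality turns this into the required variance bounds. The comparison of the estimator with the true parameter, and the use of the GMM assumption to remove the projection, are kept from the original proof.

Sections 2 and 3 set out the model and the estimator. Section 4 states the theorem, Section 5 relaxes its most restrictive conditions, and Section 6 concludes. The proofs are in the appendices.

### Related Literature

The peer effect model goes back to Manski (1993), and the instruments to Kelejian and Prucha (1998) and Bramoullé et al. (2009). The correlation between the error and the peers' outcomes is classical in spatial econometrics; see Lee (2002). The estimator, assumptions and theorem considered here are due to Zhou (2025), whose argument adapts Zhou et al. (2022). We know of no other proof of this theorem.

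Analyzing kernel ridge regression through a second-moment operator is an established technique (Smale and Zhou, 2007; Caponnetto and De Vito, 2007). The rescaling behind Proposition 5.1 comes from the latter paper. Mourtada and Rosasco (2022) give an elementary analysis of ridge regression, and Bing and Wang (2026) treat a linear component together with an RKHS component. Both use independent observations and a closed form for the estimator, neither of which is available here.

Redrawing one node is also a known device. Jiang et al. (2025) measure dependence in spatial autoregressions through column sums of an influence matrix. Li and Lunde (2026) apply the Efron–Stein inequality node by node and use the reversibility of the normalized adjacency matrix. Lunde (2026) works with the total change in outcomes caused by redrawing one node. Our contribution is to show that these elementary tools suffice for Zhou's theorem.

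## 2 Methodology

There are $n$ individuals on a fixed network with a symmetric adjacency matrix, where $E_{ij}\in[0,1]$ and $E_{ii}=0$. Let $d_i$ be the number of neighbors of $i$, and let $D_n=\max_i d_i$. Set $\mathbf G_{ij}=E_{ij}/d_i$, with a zero row when $d_i=0$. Thus $\mathbf G$ is nonnegative and its row sums are at most one.

The triples $U_i=(X_i,Z_i,\epsilon_i)$ of covariate, binary treatment and error are i.i.d. with a fixed law, and $\mathbb E[\epsilon_i\mid X_i,Z_i]=0$. We write $\sigma^2=\mathbb E\epsilon_i^2$. The errors may be heteroskedastic.

### 2.1 Reproducing Kernel Hilbert Space

Let $\mathcal H_K$ be the RKHS of a kernel $K$, so that $f(x)=\langle f,K_x\rangle_{\mathcal H}$. We take $K$ bounded and measurable and $\mathcal H_K$ separable. This holds for any continuous kernel on the compact covariate space of Zhou (2025). Boundedness is used implicitly in that paper's Remark 4.1 and Lemma D.3.

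### 2.2 Model of Interference

Write $F(\mathbf X)=\operatorname{diag}(f(X_1),\dots,f(X_n))$. The outcomes satisfy

$$\mathbf Y=\beta^*\mathbf{GY}+\delta^*\mathbf{GZ}+F^*(\mathbf X)\mathbf Z+\boldsymbol\epsilon,\qquad |\beta^*|<1.$$

With $\mathbf M=\mathbf G(\mathbf I-\beta^*\mathbf G)^{-1}=\sum_{k\ge0}\beta^{*k}\mathbf G^{k+1}$, this gives

$$\mathbf{GY}=\mathbf M\big(F^*(\mathbf X)\mathbf Z+\boldsymbol\epsilon\big)+\delta^*\mathbf{MGZ}.\tag{1}$$

The average covariance between an error and the peers' outcomes is therefore

$$\kappa_n\equiv\frac1n\mathbb E[\boldsymbol\epsilon^\top\mathbf{GY}]=\frac{\sigma^2}{n}\operatorname{tr}\mathbf M.\tag{2}$$

## 3 Estimation

For $t=(\beta,\delta,f)$, define

$$\boldsymbol\epsilon(t)=\mathbf Y-\beta\mathbf{GY}-\delta\mathbf{GZ}-F(\mathbf X)\mathbf Z,\qquad \boldsymbol v(t)=P_f\,\boldsymbol\epsilon(t).$$

Here $P_f$ is the orthogonal projection onto the instruments $\mathbf G^k\mathbf Z$ and $\mathbf G^kF(\mathbf X)\mathbf Z$, $k\ge1$, truncated at any order. As in Zhou (2025), the estimator $\hat t=(\hat\beta,\hat\delta,\hat f)$ is a minimizer over $\mathbb R^2\times\mathcal H_K$ of

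$$\frac1n\|\boldsymbol v(t)\|^2+\lambda\|f\|_{\mathcal H}^2,\qquad\lambda>0.$$

Hats denote evaluation at $\hat t$, and $\boldsymbol v=P_{f^*}\boldsymbol\epsilon$. We abbreviate $\theta=(\beta,\delta)$.

Let $\mathbb P_n$ denote the average over individuals. Let $\mathbb P$ denote the expectation of that average, computed at a fixed $t$ and then evaluated at $\hat t$. The *projected prediction risk* is

$$\mathbb P(\hat v-v)^2=\frac1n\,\mathbb E\|\boldsymbol v(t)-\boldsymbol v\|^2\Big|_{t=\hat t}.$$

This is the risk on an independent repetition of the experiment on the same network. It is how we read the random quantity $\mathbb E[(\hat v-v)^2]$ of Zhou (2025), in line with the centering in that paper's Lemma D.3. Section 5.3 treats the in-sample reading.

When $f^*\in\mathcal H_K$, comparing $\hat t$ with the true parameter gives

$$\mathbb P_n(\hat v^2-v^2)+\lambda\|\hat f\|_{\mathcal H}^2\le\lambda\|f^*\|_{\mathcal H}^2.\tag{3}$$

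## 4 Theoretical Results

Write $a_n\lesssim b_n$ if $a_n\le C_nb_n$ with probability tending to one, for some positive $C_n=O_p(1)$. We keep the labels of Zhou (2025) and list only the conditions we use.

**Assumption 4.1** (Network dependence).

- (4.1a) $\epsilon_i$ is sub-Gaussian.
- (4.1b) $\sum_{i=1}^n(\mathbf{GY})_i=O_p(1)$.
- (4.1c) $D_n=o(\sqrt n)$.

**Assumption 4.2** (Regularity).

- (4.2b) $f^*\in\mathcal H_K$.
- (4.2e) $\|\hat\theta-\theta^*\|^2+\|\hat f-f^*\|_{\mathcal H}^2\lesssim\mathbb P(\hat\epsilon-\epsilon)^2$.

**Assumption 4.3** (GMM).

- (4.3a) $\mathbb P(\hat v-v)^2\lesssim\mathbb P(\hat v^2-v^2)$ and $\mathbb P(\hat\epsilon^2-\epsilon^2)\lesssim\mathbb P(\hat v^2-v^2)$.
- (4.3b) $(\mathbb P-\mathbb P_n)(\hat v^2-v^2)\lesssim|(\mathbb P-\mathbb P_n)(\hat\epsilon^2-\epsilon^2)|$.

**Remark 4.1.** Each condition follows from its printed counterpart. The original (4.1b) requires the sum to have a limit, and convergence to a finite limit in any of the usual senses implies boundedness in probability. The original (4.2e) has one more nonnegative term on its smaller side. The original comparisons in (4.3a) are two-sided. The original conditions (2.1b), (2.1c), (4.2c) and (4.2d) are not needed.

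**Theorem 4.1.** *Under Assumptions 4.1, 4.2 and 4.3, for every sequence $\lambda>0$,*

$$\mathbb P(\hat v-v)^2=O_p(\lambda+n^{-1}).$$

*In particular, if $\lambda=O(n^{-r/(r+1)}\log n)$ with $r>1$, the risk is $O_p(n^{-r/(r+1)}\log n)$. This implies Theorem 4.1 of Zhou (2025).*

**Remark 4.2.** Lemma D.4 of Zhou (2025) asserts that $\mathbb P(\hat\epsilon-\epsilon)^2=\mathbb P(\hat\epsilon^2-\epsilon^2)$. Expanding the square, and using (2) and $\mathbb E[\epsilon_i\mid\mathbf X,\mathbf Z]=0$, gives instead

$$\mathbb P(\hat\epsilon-\epsilon)^2=\mathbb P(\hat\epsilon^2-\epsilon^2)+2\kappa_n(\hat\beta-\beta^*).\tag{4}$$

The extra term need not vanish. On an unweighted ring with $\beta^*>0$, we have $\kappa_n\ge\sigma^2\beta^*\operatorname{tr}(\mathbf G^2)/n=\sigma^2\beta^*/2$. We use (4.1b) only to control this term.

## 5 Extensions

Conditions (4.2e) and (4.1b) are very strong as printed, and weaker versions may have been intended. We now remove them. The proofs reuse the argument for Theorem 4.1.

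### 5.1 Weaker Regularity

The RKHS norm in (4.2e) is the reason that Theorem 4.1 needs no eigenvalue decay. The proof of Lemma D.5 in Zhou (2025) quotes the condition without that norm. With eigenvalue decay, we can delete every term involving $f$ from it.

**Proposition 5.1.** *In Theorem 4.1, replace (4.2e) by $\|\hat\theta-\theta^*\|^2\lesssim\mathbb P(\hat\epsilon-\epsilon)^2$. Suppose that the integral operator of $K$ with respect to the law of $X_i$ has eigenvalues $O(l^{-r})$, where $r>1$. If $\lambda\asymp n^{-r/(r+1)}\log n$, then*

$$\mathbb P(\hat v-v)^2=O_p(n^{-r/(r+1)}\log n).$$

### 5.2 General Networks

The sum in (4.1b) is not divided by $n$. When $\sigma>0$, the proof of Lemma A.2 shows that this forces $\sum_{i,j}\mathbf G_{ij}=O(\sqrt n)$, which excludes most networks of interest. The next result drops the condition, so it also applies if an average was intended.

**Proposition 5.2.** *Omit (4.1b) from Theorem 4.1 or from Proposition 5.1. Then*

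$$\mathbb P(\hat v-v)^2=O_p(\lambda+n^{-1}+\kappa_n^2).$$

*The term $\kappa_n^2$ can be deleted if*

$$\mathbb P(\hat\epsilon-\epsilon)^2\lesssim\mathbb P(\hat v-v)^2+\lambda\|\hat f\|_{\mathcal H}^2.\tag{5}$$

Zhou (2025) treats (5) as part of what Assumption 4.3 provides; see Step 1 in the proof of Lemma 4.1 there. With the GMM assumption understood in that way, the full rate holds without either restrictive condition.

If neither (4.1b) nor (5) is granted, we obtain the original rate only when $\kappa_n^2$ is at most of that order. The original argument does not cover the remaining case either, since it relies on Lemma D.4.

### 5.3 In-Sample Risk

For the residuals of the observed sample, none of (4.1b), (4.1c), (4.2e) or Assumption 4.3 is needed.

**Proposition 5.3.** *Suppose (4.1a) and (4.2b) hold and there are at most $q$ instruments. Then, for $n\ge2$ and a constant $C$ depending only on the law of $\epsilon_i$,*

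$$\mathbb E\big[\mathbb P_n(\hat v-v)^2\big]\le2\lambda\|f^*\|_{\mathcal H}^2+\frac{Cq\log n}{n}.$$

If the expectations in the original theorem and in its Assumption 4.3 are all read as $\mathbb E\,\mathbb P_n$, no bound on $q$ is needed. Taking expectations in (3) and applying the first comparison in (4.3a) then bounds the risk by $O(\lambda)$.

## 6 Conclusion

The prediction risk bound follows from the optimality of the estimator, two variance estimates and a quadratic inequality. The variance estimates use the network only through the row and column sums of powers of $\mathbf G$. As in the original theorem, (4.2e) and Assumption 4.3 are high-level hypotheses on the estimator, and we do not verify them for any particular design.

## References

Bing, X. and Wang, C. (2026). Adaptive kernel ridge regression with linear structure: Sharp oracle inequalities and minimax optimality. arXiv:2605.11806.

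Bramoullé, Y., Djebbari, H., and Fortin, B. (2009). Identification of peer effects through social networks. *Journal of Econometrics*, 150(1):41–55.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7(3):331–368.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *The Annals of Statistics*, 9(3):586–596.

Jiang, W., Wang, Y., Wu, Z., and Xu, X. (2025). Limit theorems for network data without metric structure. arXiv:2511.17928.

Kelejian, H. H. and Prucha, I. R. (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. *Journal of Real Estate Finance and Economics*, 17(1):99–121.

Lee, L.-F. (2002). Consistency and efficiency of least squares estimation for mixed regressive, spatial autoregressive models. *Econometric Theory*, 18(2):252–277.

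Li, W. and Lunde, R. (2026). Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.

Lunde, R. (2026). Sharp rates for the asymptotic independence of subsamples under network dependence. arXiv:2612.49079.

Manski, C. F. (1993). Identification of endogenous social effects: The reflection problem. *The Review of Economic Studies*, 60(3):531–542.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

Smale, S. and Zhou, D.-X. (2007). Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 26(2):153–172.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *The Annals of Statistics*, 14(2):753–758.

Zhou, L. (2025). Heterogenous treatment effects under complex network interference. Working paper, Pennsylvania State University, version of November 2.

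Zhou, Y., Zhang, W., Lin, H., and Lian, H. (2022). Partially linear functional quantile regression in a reproducing kernel Hilbert space. *Journal of Nonparametric Statistics*, 34(4):789–803.

## Appendix A Proof of the Main Theorem

Constants $C$ do not depend on $n$, $i$ or $j$. Operators carry the Hilbert–Schmidt norm, and $\|\xi\|_p=(\mathbb E\|\xi\|^p)^{1/p}$. A superscript $(j)$ means that $U_j$ has been replaced by an independent copy $U_j'$.

We use the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986). For a square-integrable function $T$ of the independent variables $U_1,\dots,U_n$, it states that

$$\mathbb E\|T-\mathbb ET\|^2\le\frac12\sum_{j=1}^n\mathbb E\|T-T^{(j)}\|^2.\tag{6}$$

The real-valued statement extends to a separable Hilbert space by summing over an orthonormal basis.

**Lemma A.1.** *Let $\psi_i=\psi(X_i,Z_i)\in\mathcal H_K$, where the map $\psi$ may depend on $n$ and $\mathbb E\|\psi_1\|^4=o(n)$. In $\mathbb R^2\oplus\mathcal H_K$, put*

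$$W_i=\big((\mathbf{GY})_i,(\mathbf{GZ})_i,\psi_i\big),\qquad \hat\Sigma=\frac1n\sum_iW_i\otimes W_i,\qquad \hat m=\frac1n\sum_i\epsilon_iW_i.$$

*Under (4.1a), (4.1c) and (4.2b),*

$$\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|^2\to0,\qquad \mathbb E\|\hat m-\mathbb E\hat m\|^2\le\frac Cn\big(1+\mathbb E\|\epsilon_1\psi_1\|^2\big).$$

*Proof.* Fix $b\in(|\beta^*|,1)$ and let $\mathbf H=\sum_{k\ge1}b^k\mathbf G^k$. Its row sums are bounded, and the $(i,j)$ entries of $\mathbf G$, $\mathbf M$ and $\mathbf{MG}$ are at most $C\mathbf H_{ij}$ in absolute value.

By symmetry of the network, $\sum_id_i\mathbf G_{ij}=\sum_iE_{ij}\le d_j$. Nonzero rows have $d_i\ge1$, so $\mathbf 1^\top\mathbf G^k\le d^\top\mathbf G^k\le d^\top$ entrywise for every $k\ge1$. Hence the column sums $h_j$ of $\mathbf H$ satisfy $h_j\le CD_n$. Since $\sum_jh_j\le Cn$,

$$\sum_jh_j^2\le CnD_n.\tag{7}$$

The function $f^*$ is bounded, so (1) and Minkowski's inequality bound the first two coordinates of $W_i$ in $L^4$. Thus $\|W_i\|_4\le w\equiv C+\|\psi_1\|_4$, where $w^2=o(\sqrt n)$. Equation (1) also shows that, for $i\ne j$,

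$$W_i-W_i^{(j)}\ \text{ depends only on }(U_j,U_j'),\qquad\|W_i-W_i^{(j)}\|_4\le C\mathbf H_{ij}.\tag{8}$$

For the operator, the inequality $\|x\otimes x-y\otimes y\|\le(\|x\|+\|y\|)\|x-y\|$ and Cauchy–Schwarz give

$$n\|\hat\Sigma-\hat\Sigma^{(j)}\|_2\le2w\sum_i\|W_i-W_i^{(j)}\|_4\le2w(2w+Ch_j).$$

By (6) and (7), $\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|^2\le C(w^4+w^2D_n)/n\to0$.

For the vector, write

$$n(\hat m-\hat m^{(j)})=\epsilon_jW_j-\epsilon_j'W_j^{(j)}+\sum_{i\ne j}\epsilon_i\big(W_i-W_i^{(j)}\big).$$

By (8), the terms of the last sum are independent and centered given $(U_j,U_j')$. The right side therefore has second moment at most $C\big(1+\mathbb E\|\epsilon_1\psi_1\|^2+\sum_i\mathbf H_{ij}^2\big)$. Bounded row sums give $\sum_{i,j}\mathbf H_{ij}^2\le Cn$, and (6) finishes the proof. ∎

The next lemma controls the extra term in (4).

**Lemma A.2.** *Under (4.1a) and (4.1b), $\kappa_n=O(n^{-1/2})$.*

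*Proof.* We may assume $\sigma>0$. Let $c=\mathbf M^\top\mathbf 1$, and let $\tilde{\boldsymbol\epsilon}$ be a conditionally independent copy of $\boldsymbol\epsilon$ given $(\mathbf X,\mathbf Z)$. Condition (4.1b) holds with either error vector. Subtracting the two sums and using (1) gives $S\equiv c^\top(\boldsymbol\epsilon-\tilde{\boldsymbol\epsilon})=O_p(1)$.

The differences $\epsilon_i-\tilde\epsilon_i$ are i.i.d. and centered, so $\mathbb ES^2=2\sigma^2\|c\|^2$ and $\mathbb ES^4\le C\|c\|^4$. As in the Paley–Zygmund inequality, Cauchy–Schwarz gives

$$\sigma^2\|c\|^2\le\mathbb E\big[S^2\,\mathbb 1\{|S|>\sigma\|c\|\}\big]\le C\|c\|^2\Pr(|S|>\sigma\|c\|)^{1/2}.$$

Since $S=O_p(1)$, this forces $\|c\|=O(1)$. Finally, $\mathbf G^{k+1}\mathbf 1\le\mathbf G\mathbf 1$ for all $k\ge0$, so

$$(1-|\beta^*|)\,|\operatorname{tr}\mathbf M|\le\mathbf 1^\top\mathbf G\mathbf 1=c^\top(\mathbf I-\beta^*\mathbf G)\mathbf 1\le2\sqrt n\,\|c\|.$$

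The claim follows from (2). ∎

### Proof of Theorem 4.1

Take $\psi_i=Z_iK_{X_i}$, which is bounded, and set

$$\Delta=(\hat\theta-\theta^*,\hat f-f^*),\qquad J=\mathbb P(\hat v^2-v^2)+\lambda\|\hat f\|_{\mathcal H}^2,\qquad a_n=n^{-1/2}+|\kappa_n|.$$

By (4.3a), $0\le\mathbb P(\hat v-v)^2\lesssim J$, so it suffices to bound $J$.

*Step 1: Bound $J$ by $\Delta$.* Since $\hat\epsilon_i=\epsilon_i-\langle W_i,\Delta\rangle$,

$$(\mathbb P_n-\mathbb P)(\hat\epsilon^2-\epsilon^2)=\langle\Delta,(\hat\Sigma-\mathbb E\hat\Sigma)\Delta\rangle-2\langle\hat m-\mathbb E\hat m,\Delta\rangle.$$

This identity holds for every parameter value, so it applies to the random $\Delta$. Combining it with (3), (4.3b), Lemma A.1 and Markov's inequality gives

$$J\lesssim\lambda+a_n\|\Delta\|+\eta_n\|\Delta\|^2,\qquad\eta_n\equiv\|\hat\Sigma-\mathbb E\hat\Sigma\|=o_p(1).\tag{9}$$

*Step 2: Bound $\Delta$ by $J$.* By (4.2e), (4) and (4.3a),

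$$\|\Delta\|^2\lesssim\mathbb P(\hat\epsilon-\epsilon)^2\lesssim J+a_n\|\Delta\|.\tag{10}$$

*Step 3: Combine.* Substitute (9) into (10). The resulting coefficient of $\|\Delta\|^2$ on the right is $O_p(1)\eta_n=o_p(1)$, so that term can be absorbed on the left. Hence $\|\Delta\|^2\lesssim\lambda+a_n\|\Delta\|$, which gives $\|\Delta\|^2=O_p(\lambda+a_n^2)$. By (9),

$$\mathbb P(\hat v-v)^2\lesssim J=O_p(\lambda+a_n^2).\tag{11}$$

Lemma A.2 gives $a_n^2=O(1/n)$. ∎

**Remark A.1.** We have followed the displayed formula for $\mathbf G$ in Zhou (2025). That paper also describes it as division by row sums, which is the same for binary links. If weighted links are divided by their row sums instead, only the derivation of (7) is affected. For $\sigma>0$, the proof of Lemma A.2 gives $\sum_jh_j\le C\,\mathbf 1^\top\mathbf G\mathbf 1=O(\sqrt n)$. Then $\sum_jh_j^2=O(n)$, and Theorem 4.1 still holds.

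## Appendix B Proof of Propositions

### B.1 Proposition 5.1: Weaker Regularity

*Proof.* We repeat the proof of Theorem 4.1 in rescaled coordinates. Let $L=\mathbb E[Z_1K_{X_1}\otimes K_{X_1}]$ and $g=\hat f-f^*$, and take

$$\psi_i=Z_i(L+\lambda)^{-1/2}K_{X_i},\qquad\Delta=\big(\hat\theta-\theta^*,(L+\lambda)^{1/2}g\big),\qquad a_n=\sqrt\lambda+|\kappa_n|.$$

We still have $\hat\epsilon_i=\epsilon_i-\langle W_i,\Delta\rangle$.

The operator $L$ is dominated by $\mathbb E[K_{X_1}\otimes K_{X_1}]$, which has the same nonzero eigenvalues as the integral operator of $K$. Hence

$$\|\psi_1\|^2\le\frac C\lambda,\qquad\mathbb E\|\psi_1\|^2=\operatorname{tr}\big(L(L+\lambda)^{-1}\big)\le\sum_l\min\{1,Cl^{-r}/\lambda\}\le C\lambda^{-1/r}.$$

The choice of $\lambda$ gives $\lambda^{-1-1/r}=o(n/\log n)$, so $\mathbb E\|\psi_1\|^4=o(n)$. Split according to whether $\epsilon_1^2\le B\log n$. For a large constant $B$, sub-Gaussianity gives

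$$\mathbb E\|\epsilon_1\psi_1\|^2\le CB\lambda^{-1/r}\log n+\frac C\lambda\,\mathbb E\big[\epsilon_1^2\,\mathbb 1\{\epsilon_1^2>B\log n\}\big]=O(n\lambda).$$

Lemma A.1 now yields (9) with the new $\Delta$ and $a_n$.

Next, $Z_ig(X_i)=\epsilon_i-\hat\epsilon_i-(\hat\beta-\beta^*)(\mathbf{GY})_i-(\hat\delta-\delta^*)(\mathbf{GZ})_i$. The two regressors have bounded second moments, so $\langle g,Lg\rangle\le2\,\mathbb P(\hat\epsilon-\epsilon)^2+C\|\hat\theta-\theta^*\|^2$. The weakened condition, (4) and (4.3a) then give

$$\|\Delta\|^2=\|\hat\theta-\theta^*\|^2+\langle g,Lg\rangle+\lambda\|g\|_{\mathcal H}^2\lesssim\mathbb P(\hat\epsilon-\epsilon)^2+\lambda\|\hat f\|_{\mathcal H}^2+\lambda\lesssim J+a_n\|\Delta\|+\lambda.$$

This is the bound in (10) with an extra $\lambda$, which does not affect Step 3. Thus (11) holds, and Lemma A.2 gives $a_n^2=O(\lambda)$. ∎

### B.2 Proposition 5.2: General Networks

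*Proof.* In both settings, (11) was derived without (4.1b). This proves the first claim. Under (5), condition (4.3a) gives $\mathbb P(\hat\epsilon-\epsilon)^2\lesssim J$ directly. Identity (4) is then not needed, and both proofs go through with $|\kappa_n|$ deleted from $a_n$. ∎

### B.3 Proposition 5.3: In-Sample Risk

*Proof.* By (3),

$$\|\hat{\boldsymbol v}-\boldsymbol v\|^2\le2\|\hat{\boldsymbol v}\|^2+2\|\boldsymbol v\|^2\le2n\lambda\|f^*\|_{\mathcal H}^2+4\|\boldsymbol v\|^2.$$

Given $(\mathbf X,\mathbf Z)$, the projection $P_{f^*}$ is fixed and the errors are independent and centered. The diagonal entries of $P_{f^*}$ are nonnegative and sum to at most $q$. Therefore

$$\mathbb E\|\boldsymbol v\|^2=\mathbb E\sum_i(P_{f^*})_{ii}\,\epsilon_i^2\le q\,\mathbb E\max_i\epsilon_i^2.$$

By (4.1a), there is an $s>0$ with $\mathbb Ee^{s\epsilon_1^2}\le2$. Jensen's inequality gives $\mathbb E\max_i\epsilon_i^2\le s^{-1}\log(2n)$, and the claim follows. ∎
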